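# Which $\mathcal{EL}$ Ontologies Can Be Taught by Finite Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ontology can be recovered from data that satisfy its consequences and violate every other axiom. Klarman and Britz call such data an admissible learning set, and show that an $\mathcal{EL}$ TBox need not have a finite one. We ask which TBoxes do. We prove that this question is decidable but not elementary: it is Tower-complete, even for TBoxes of depth one with a single role name. The smallest admissible learning set of a TBox of size polynomial in $m$ can have at least $\mathrm{tower}(\mathrm{tower}(m))$ individuals, and we give an upper bound of the same shape. It follows that the finiteness problem for finitely presented semilattices with monotone operators is Tower-complete.

## 1 Introduction

Data-driven ontology design assumes that a sufficiently rich data set reveals the ontology behind it. Klarman and Britz [1] make this assumption precise. They call a set of models *admissible* for a TBox if it contains a counterexample to every concept inclusion that the TBox does not entail. Finite admissible sets always exist relative to the fragments $\mathcal{EL}^{\mathrm{lhs}}$ and $\mathcal{EL}^{\mathrm{rhs}}$, which allow existential restrictions on only one side of an inclusion. In full $\mathcal{EL}$ they may fail to exist.

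We study the question that this failure raises: *given an $\mathcal{EL}$ TBox, can one tell whether it has a finite admissible learning set, and how large must that set be?* One would expect a modest answer. Entailment in $\mathcal{EL}$ takes polynomial time [2], and the opposite passage, from finite data to a TBox, is always possible [3] and takes double exponential time [4]. We show instead that the problem is complete for Tower [5], and that the data may have to be as large as a tower of exponentials whose height is itself a tower of exponentials.

Sections 2 and 3 fix the logic and the learning model. In Section 4, we characterize the TBoxes with finite learning sets by paths in a graph of types. In Section 5, we bound the length of these paths and obtain a decision algorithm. Section 6 gives the lower bounds. We discuss related work in Section 7 and open problems in Section 8. Full proofs are in the appendix.

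## 2 Description Logic Preliminaries

$\mathcal{EL}$ concepts are built from concept names $A\in N_C$ and role names $r\in N_R$ by the grammar $C,D::=\top\mid A\mid C\sqcap D\mid\exists r.C$. A TBox $\mathcal T$ is a finite set of inclusions $C\sqsubseteq D$, with the usual semantics. As in [1], the vocabulary consists of the names used in $\mathcal T$.

We write $C\sqsubseteq_{\mathcal T}D$, and say that $C$ *entails* $D$, if $\mathcal T\models C\sqsubseteq D$. Equivalence of concepts is always modulo $\mathcal T$. We call $\exists r.C$ a *restriction* with *filler* $C$. Every concept is a conjunction of names and restrictions, its *conjuncts*.

Let $\Gamma$ consist of $\top$, all concept names, and all subconcepts of the left-hand sides and of the fillers occurring in $\mathcal T$. Put $n=\max(2,|\Gamma|,|N_R|)$. The *type* of a concept $C$ is $tp(C)=\{D\in\Gamma\mid C\sqsubseteq_{\mathcal T}D\}$. We identify a subset of $\Gamma$ with its conjunction, so every $E\in\Gamma$ is equivalent to $tp(E)$. For $t,u\subseteq\Gamma$ we define:

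- $succ(t)$ consists of the restrictions in $t$ and the restrictions that are conjuncts of $D$ for some $C\sqsubseteq D\in\mathcal T$ with $C\in t$;
- $t\to_r u$ *iff* for every $\exists r.D\in\Gamma$, $D\in u$ implies $\exists r.D\in t$;
- $\exists r.C$ *fits* $t$ *iff* $t\to_r tp(C)$.

The relation $\to_r$ is the one used in [1] to build learning sets for $\mathcal{EL}^{\mathrm{lhs}}$. It is preserved when $t$ is enlarged. Every restriction entailed by $C$ fits $tp(C)$.

Call $t\subseteq\Gamma$ *coherent* if:

- $\top\in t$, and a conjunction from $\Gamma$ is in $t$ iff both of its parts are;
- if $C\sqsubseteq D\in\mathcal T$ and $C\in t$, then the names among the conjuncts of $D$ are in $t$;
- every member of $succ(t)$ fits $t$.

Types are coherent. The next lemma, a variant of a standard property of canonical models (cf. [6]), includes the converse.

**Lemma 1 (Decomposition).** *Let $t$ be coherent, let $R$ be a finite set of restrictions that fit $t$, and let $X=t\sqcap\bigsqcap R$. Then $tp(X)=t$. Moreover, $X\sqsubseteq_{\mathcal T}\exists r.D$ iff $C\sqsubseteq_{\mathcal T}D$ for some $\exists r.C\in succ(t)\cup R$.*

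The lemma applies to every concept, taking for $t$ its type and for $R$ the restrictions among its conjuncts.

Finally, let $\mathrm{tower}(0)=1$ and $\mathrm{tower}(k+1)=2^{\mathrm{tower}(k)}$. The class Tower consists of the problems decidable in time $\mathrm{tower}(p(|x|))$ on input $x$, for some elementary function $p$. Hardness refers to elementary many-one reductions [5].

## 3 Learning Model

A *learning set* for $\mathcal T$ is a non-empty finite set $\mathcal S$ of finite models of $\mathcal T$. Its *size* is its total number of individuals.

**Definition 1 (Admissibility [1]).** *$\mathcal S$ is* admissible *for $\mathcal T$ iff every $\mathcal{EL}$ inclusion not entailed by $\mathcal T$ fails in some member of $\mathcal S$.*

**Definition 2 (Teachability).** *$\mathcal T$ is* teachable *iff it has an admissible learning set. In that case, $\mu(\mathcal T)$ is the least size of such a set.*

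A learner that returns a finite basis of the inclusions true in $\mathcal S$ [3,4] identifies $\mathcal T$ from any admissible set. The only obstacle to learning is thus on the teacher's side.

Theorem 1 of [1] is worded as if no TBox were teachable. Its proof and the surrounding discussion concern the weaker, correct claim that some are not. For instance, $\{\exists r.\top\sqsubseteq\exists r.\top\}$ is not teachable. On the other hand, $\{\exists r.\top\sqsubseteq\exists r.\exists r.\top\}$ is taught by an isolated individual together with an individual carrying an $r$-loop.

## 4 Finite Learning Sets

A finite learning set distinguishes only finitely many concepts, so we need to know when $\mathcal T$ has finitely many concepts up to equivalence. Pumping a deep concept is difficult, because a branch may become redundant through the axioms or through a sibling branch. We therefore describe a concept by the restrictions that it does *not* entail.

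Let $M(C)$ be the set of pairs $(r,D)$, with $D$ taken up to equivalence, such that $\exists r.D$ fits $tp(C)$ and $C\not\sqsubseteq_{\mathcal T}\exists r.D$. For a type $u\subseteq tp(C)$, let $M_u(C)$ consist of those members for which $\exists r.D$ fits $u$. Order pairs by $(r,D)\le(s,D')$ iff $r=s$ and $D\sqsubseteq_{\mathcal T}D'$. Then $M_u(C)$ is a *downset* of $M(u)$, that is, a downward closed subset of it.

**Lemma 2 (Missing restrictions).** *Let $C$ have type $u$.*

*(a) $D\sqsubseteq_{\mathcal T}C$ iff $u\subseteq tp(D)$ and $M_u(D)\subseteq M(C)$.*

*(b) If $M(u)$ is finite, every downset of $M(u)$ equals $M(C')$ for some $C'$ of type $u$.*

*(c) If $M(u)$ is finite, at least $|M(C)|+1$ inequivalent concepts of type $u$ entail $C$.*

**Definition 3 (Open path).** *A* path *of length $k\ge0$ is a sequence $w=t_0r_1t_1\dots r_kt_k$ of types and role names with $t_{i-1}\to_{r_i}t_i$. A* chain *along $w$ is a sequence of concepts $C_0,\dots,C_k$ with $tp(C_i)=t_i$ and $C_{i-1}\not\sqsubseteq_{\mathcal T}\exists r_i.C_i$. A path is* open *iff it has a chain.*

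We write $w_{\ge i}$ for the suffix of $w$ starting at position $i$. Prefixes and suffixes of open paths are open.

**Theorem 1 (Finite learning sets in $\mathcal{EL}$).** *The following are equivalent:*

1. *$\mathcal T$ is teachable;*
2. *the number $c$ of concepts up to equivalence is finite;*
3. *the open paths have a maximal length $h$.*

*In that case $\log_2c\le\mu(\mathcal T)\le c\le\mathrm{tower}(n+2h+1)$.*

Openness can be expressed without mentioning concepts. To put a type $t$ in front of an open path, we must ensure that the successors that $t$ already has do not entail the first concept of the chain. Each such non-entailment is witnessed by a second open path, which runs alongside the first and then departs from it.

**Definition 4 (Escape).** *Let $w=t_0r_1\dots r_kt_k$ and $v=u_0s_1\dots s_lu_l$ be paths with $l\le k+1$. Then $v$* escapes *$w$ iff $t_{i-1}\to_{s_i}u_i$ for $1\le i\le l$, and one of the following holds:*

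- *$l=k+1$;*
- *$l\le k$ and $t_l\not\subseteq u_l$;*
- *$1\le l\le k$ and $s_l\ne r_l$.*

**Lemma 3 (Escape lemma).** *The open paths form the least set $O$ that contains all paths of length $0$ and is closed under the following rule:*

*(E) If $t\,r\,w$ is a path, $w\in O$, and for every $\exists r.E\in succ(t)$ some path in $O$ starting at $tp(E)$ escapes $w$, then $t\,r\,w\in O$.*

*Consequently, $w=t_0r_1\dots r_kt_k$ is open iff, for all $i<k$ and all $\exists r_{i+1}.E\in succ(t_i)$, some open path starting at $tp(E)$ escapes $w_{\ge i+1}$.*

## 5 Decision Algorithm

Lemma 3 lets us compute the open paths of any given length, but it does not say when to stop. Escaping paths can be as long as the path they escape, and they need escaping paths of their own. We deal with short escapes by pumping, and replace the long ones by a counting argument.

A *pair of types* is a pair $(u,t)$ with $u\subseteq t$. There are at most $4^n$ of them. Let $\ell(u,t)$ be the maximal length of an open path $t\,r_1t_1\dots$ with $u\to_{r_1}t_1$, or $0$ if there is none. Put
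$$g(L)=(n2^n)^{L+2}+L+1.$$

**Lemma 4 (Gap lemma).** *Let $\mathcal T$ be teachable. Let $P$ be a proper subset of the set of pairs of types, with $\ell\le L$ on $P$. Then some pair outside $P$ has $\ell\le g(L)$.*

*Proof sketch.* Among the pairs outside $P$, take one for which $M_u(t)$ has the least size $m$. If it has a long open path, pumping gives arbitrarily long paths on which the pairs in $P$ still have their escapes. Along such a path we build concepts that miss fewer than $m$ restrictions. By Lemma 2(a), no successor whose pair lies outside $P$ can entail such a concept. This determines $M_u(t)$ completely and leads to another pair of size $m$ whose least missing restriction has smaller depth. That cannot continue forever. ❑

Starting from $P=\emptyset$ and adding one pair at a time, we obtain $h\le H$ for teachable $\mathcal T$, where $H$ is the result of applying $g$ to $0$ exactly $4^n$ times.

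**Algorithm 1** Deciding teachability.

**Input:** an $\mathcal{EL}$ TBox $\mathcal T$
**Output:** whether $\mathcal T$ is teachable

1. Compute the types, the relations $\to_r$, and $H$.
2. Let $O$ be the set of paths of length $0$.
3. Close $O$ under rule (E), adding only paths of length at most $H+1$.
4. Return 'YES' iff $O$ contains no path of length $H+1$.

**Theorem 2 (Upper bounds).** *Algorithm 1 decides teachability in time $\mathrm{tower}(2^{O(n)})$. Every teachable TBox has $\mu(\mathcal T)\le\mathrm{tower}(\mathrm{tower}(2^{O(n)}))$.*

## 6 Lower Bounds

The iterated exponentials in $H$ are unavoidable. An escaping path can measure a long distance on the path that it escapes, which can in turn measure an exponentially longer one. We implement this with nested counters in the style of Stockmeyer [7].

Let $d_0=1$ and $d_i=d_{i-1}2^{d_{i-1}}$. Then $d_m\ge\mathrm{tower}(m)+2$ for $m\ge2$. We reduce from the following problem. Given a set $\Theta$ of square tiles with coloured sides and a number $m\ge3$ in unary, can the rectangle of width $d_m$ and height $2^{d_m}$ be tiled so that adjacent sides match and the boundary is white? The standard encoding of time-bounded Turing machines by tiles [8] shows that this problem is Tower-hard.

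**Counters.** For $i\ge1$, cut the positions $0,1,2,\dots$ into rows of length $d_{i-1}$. Write $x\bmod 2^{d_{i-1}}$ in row $x=0,1,\dots$, least significant bit first. At a position $p$:

- $b_i$ is true iff the bit at $p$ is $1$;
- $c_i$ is true iff all earlier bits of the row are $1$;
- $f_i$ is true iff the row holds the number $0$.

The *counter names* are $b_i,c_i,f_i$ and the negations $\bar b_i,\bar c_i$. Let $e_i$ abbreviate $\bigwedge_{1\le a\le i}(b_a\wedge c_a)$. It is true at $p$ iff $d_i$ divides $p+1$.

A *rule* $X\Rightarrow_dY$ says that if all of the premise $X$ holds at $p$, then some member of the head $Y$ holds at $p+d$. A Boolean premise stands for one rule per disjunct of its disjunctive normal form. The counter rules for index $i$ are:
$$\begin{array}{lll}
\text{(C1)}& e_{i-1}\vee(b_i\wedge c_i)\Rightarrow_1c_i, & \neg(e_{i-1}\vee(b_i\wedge c_i))\Rightarrow_1\bar c_i,\\
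\text{(C2)}& b_i\oplus c_i\Rightarrow_{d_{i-1}}b_i, & \neg(b_i\oplus c_i)\Rightarrow_{d_{i-1}}\bar b_i,\\
\text{(C3)}& e_i\vee(f_i\wedge\neg e_{i-1})\Rightarrow_1f_i,&\\
\text{(C4)}& f_i\wedge e_{i-1}\Rightarrow_1b_i, & f_i\wedge\neg e_{i-1}\Rightarrow_1\bar b_i.
\end{array}$$
The truth values defined above obey these rules.

**Names.** The TBox $\mathcal T_{\Theta,m}$ has one role name $r$, a name $\mathsf{Dead}$, and names on *levels* $1,\dots,m+1$. Level $j$ has:

- names $\mathsf{On}_j$ and $\mathsf{Pulse}_j$, and its own copy of the counter names with index $i\le j$;
- if $j\le m$, a name $\mathsf{Stop}_j$, and names $\mathsf{Send}_A$ and $\mathsf{Mark}_A$ for every message $A$ of level $j+1$;
- if $j=m+1$, a name for each tile and each colour.

The *messages* of level $j$ are its names $b_i,\bar b_i$ with $2\le i\le j$, which have *delay* $d_{i-1}$. On level $m+1$ the colours are also messages, with delay $d_m$. We call $\mathsf{Mark}_A$ a *marker*, and $\exists r.\mathsf{Mark}_A$ a *signal*. The signal has the level of $A$, one above its marker.

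**Rules.** Level $j$ has (C1)–(C4) for $i\le j$ and the rules below. The name $\mathsf{On}_j$ is added to every premise except that of (R4).

- (R1) $\mathsf{On}_j\Rightarrow_1\{b_i,\bar b_i\}$ for $i\le j$.
- (R2) If $j\le m$: $e_j\Rightarrow_1\mathsf{Stop}_j$ and $\mathsf{Stop}_j\Rightarrow_1\emptyset$.
- (R3) For each message $A$ of level $j+1$ with delay $d_i$: $\mathsf{Send}_A\wedge\neg e_i\Rightarrow_1\mathsf{Send}_A$ and $\mathsf{Send}_A\wedge e_i\Rightarrow_1\mathsf{Mark}_A$.
- (R4) For each message $A$ of level $j$: $\exists r.\mathsf{Mark}_A\Rightarrow_1A$.
- (R5) If $j=m+1$: $\mathsf{On}_j\Rightarrow_1\Theta$, and for each tile $\theta$:
  - $\theta\Rightarrow_1\{\theta'\mid west(\theta')=east(\theta)\}$ and $\theta\Rightarrow_{d_m}south(\theta)$;
  - $\theta\wedge\theta'\Rightarrow_1\emptyset$ for tiles $\theta'\ne\theta$, and $\theta\wedge\kappa\Rightarrow_1\emptyset$ for colours $\kappa\ne north(\theta)$;
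  - $\theta\wedge e_m\Rightarrow_1\emptyset$ unless $east(\theta)$ is white, and $\theta\wedge f_{m+1}\Rightarrow_1\emptyset$ unless $north(\theta)$ is white.

**Axioms.** $\mathcal T_{\Theta,m}$ consists of:

1. $\top\sqsubseteq\mathsf{On}_{m+1}$; $A\sqsubseteq\mathsf{On}_j$ for each name $A$ of level $j$; $\mathsf{On}_j\sqsubseteq A$ for each name $A\ne\mathsf{Pulse}_{j+1}$ of level $j+1$; and $\mathsf{Send}_A\sqsubseteq\mathsf{Pulse}_{j+1}$ for each message $A$ of level $j+1$.
2. $\mathsf{Dead}\sqsubseteq\exists r.\bigsqcap N_C$.
3. $\bigsqcap X\sqsubseteq\exists r.F_{j,Y}$ for each rule $X\Rightarrow_1Y$ of level $j$. Here $F_{j,Y}$ is the conjunction of $\mathsf{Dead}$ and all names of level at least $j$ that are not in $Y$.
4. $\bigsqcap X\sqsubseteq\exists r.E_A$ for each rule $X\Rightarrow_dA$ of level $j$ with $d>1$. Here $E_A$ is the conjunction of $\mathsf{Send}_A$ and the counter names of level $j-1$ that are true at position $1$.

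This TBox has depth one and size polynomial in $m$ and $|\Theta|$.

**Theorem 3 (Complexity of teachability).** *$\mathcal T_{\Theta,m}$ is teachable iff the rectangle cannot be tiled. Hence teachability is Tower-complete, even for TBoxes of depth one with a single role name.*

*Proof sketch.* Open paths obey the rules. For an axiom of group 4, the reason is that a path from $tp(E_A)$ runs a counter one level lower. It cannot escape while it carries $\mathsf{Send}_A$. When the counter expires it carries $\mathsf{Mark}_A$, and Definition 4 forces the signal into the path being escaped. By (R2), each level up to $m$ can run only for a bounded time. Level $m+1$ can run forever exactly when a tiling exists. ❑

**Theorem 4 (Size of learning sets).** *For $m\ge3$, the TBox $\mathcal T_{\emptyset,m}$ is teachable and $\mu(\mathcal T_{\emptyset,m})\ge\mathrm{tower}(\mathrm{tower}(m))$.*

Defining a fresh name for each signal does not change the concepts up to equivalence. Both lower bounds therefore hold for unions of an $\mathcal{EL}^{\mathrm{lhs}}$ TBox and an $\mathcal{EL}^{\mathrm{rhs}}$ TBox.

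The concepts up to equivalence form the meet-semilattice with top and monotone operators that is presented by the generators $N_C$ and the relations $\mathcal T$ [9]. Theorems 1 and 3 thus have an algebraic reading.

**Corollary 1.** *Deciding whether a finitely presented semilattice with top and monotone unary operators is finite is Tower-complete, even for one operator.*

## 7 Related Work

The closest work is [1], from which we take the learning model and the graph of types. Admissible learning sets correspond to the Armstrong databases of dependency theory [10], an idea that Harmse et al. [11] adapt to generate test data for $\mathcal{ALC}$ TBoxes. We know of no earlier decision procedure or complexity bound for the existence of finite admissible sets in $\mathcal{EL}$.

The passage from data to TBoxes is well understood. Baader and Distel [3] show that the $\mathcal{EL}$ inclusions true in a finite interpretation have a finite basis. Guimarães et al. [12] show that it may need exponential depth, and Hosemann et al. [4] give tight double exponential bounds on its size. In their terms, we decide whether a given TBox is a basis of *some* finite interpretation.

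Funk et al. [13] study finite characterizations of ontologies by positive and negative examples. They show that these need not exist in $\mathcal{EL}$. Within the class of left-atomic ontologies, characterizations by pointed examples always exist, with size non-elementary in the role depth. Our question concerns an individual TBox, with all $\mathcal{EL}$ inclusions as competitors, and our lower bounds hold at depth one.

Kriegel [14] studies the lattice of $\mathcal{EL}$ concepts and its growth by iterated exponentials with the role depth. The antichain step in our proof of Theorem 4 is the familiar argument for such growth. What is new there is that it can be repeated a non-elementary number of times in a finite lattice. Finally, Corollary 1 contrasts with Kozen's result [15] that finiteness of finitely presented algebras subject to no identities is decidable in polynomial time.

## 8 Conclusions and Outlook

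Whether an $\mathcal{EL}$ ontology can be taught by finite data is decidable, but no elementary algorithm decides it, and the data can be larger still. Several questions remain. The inner tower has exponential height in Theorem 2 and height $n^{\Omega(1)}$ in Theorem 4, and we have not closed this gap. Our reduction uses restrictions on both sides of inclusions, so it does not settle the complexity for targets in $\mathcal{EL}^{\mathrm{rhs}}$ that are taught against all of $\mathcal{EL}$. With inverse roles our decomposition of concepts no longer applies, and we do not know whether teachability is decidable.

## Appendix

### Proof of Lemma 1.

Let $\mathcal U$ be the interpretation whose individuals are all concepts, with $C\in A^{\mathcal U}$ iff $C\sqsubseteq_{\mathcal T}A$, and $(C,D)\in r^{\mathcal U}$ iff $C\sqsubseteq_{\mathcal T}\exists r.D$. By induction on $D$, we have $C\in D^{\mathcal U}$ iff $C\sqsubseteq_{\mathcal T}D$. Hence $\mathcal U\models\mathcal T$.

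Add an individual $x$ that carries the names in $t$ and has an $r$-edge to $C$ for each $\exists r.C\in succ(t)\cup R$. By induction on $D\in\Gamma$, $x$ satisfies $D$ iff $D\in t$. For restrictions, "if" holds because those in $t$ belong to $succ(t)$, and "only if" holds because all members of $succ(t)\cup R$ fit $t$.

By coherence and the definition of $succ(t)$, the extended interpretation is a model of $\mathcal T$. Since $x$ satisfies $X$, it satisfies everything that $X$ entails. This gives $tp(X)\subseteq t$ and the "only if" part. The converses are immediate. ❑

### Proof of Lemma 2.

(a) Necessity is clear. For sufficiency, $D$ entails the names among the conjuncts of $C$, since they lie in $u$. Any other conjunct $\exists r.G$ of $C$ fits $u$ and has $(r,G)\notin M(C)$. Hence $(r,G)\notin M_u(D)$, so $D$ entails it.

(b) For a downset $K$, take $C'=u\sqcap\bigsqcap\{\exists r.G\mid(r,G)\in M(u)\setminus K\}$. By Lemma 1, $tp(C')=u$ and $M(C')=K$.

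(c) Remove maximal elements from $M(C)$ one at a time, and apply (b) and (a). ❑

### Proof of Theorem 1.

(1⇒2) Inequivalent concepts have different extensions in the disjoint union of an admissible set. Hence $c\le2^{\mu(\mathcal T)}$.

(2⇒1) Restrict $\mathcal U$ to one concept from each equivalence class. It remains true that the individual $C$ satisfies $D$ iff $C\sqsubseteq_{\mathcal T}D$. This model is admissible and has $c$ individuals.

(2⇒3) Let $C_0,\dots,C_k$ be a chain. Then $(r_i,C')\in M(C_{i-1})$ for every $C'$ of type $t_i$ that entails $C_i$. By Lemma 2(c), $|M(C_{i-1})|>|M(C_i)|$. Hence $k\le nc$.

(3⇒2) Define the height of $C$ as the maximal length of a chain starting with $C$. If $(r,D)\in M(C)$, then $D$ has smaller height than $C$. By Lemma 2(a), $C$ is determined up to equivalence by $tp(C)$ and $M(C)$. The number $x_j$ of classes of height at most $j$ therefore satisfies $x_0\le2^n$ and $x_{j+1}\le2^{n+nx_j}$. This gives $c=x_h\le\mathrm{tower}(n+2h+1)$. ❑

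### Proof of Lemma 3.

By Lemma 1, the conjunction of two concepts of type $t$ has type $t$, and entails a restriction only if one of the two does. Hence the componentwise conjunction of two chains along a path is again a chain along it.

*Claim 1. If $w$ is open and $D_0,\dots,D_l$ is a chain along a path $v$ that escapes $w$, then $w$ has a chain $C_0,\dots,C_k$ with $D_0\not\sqsubseteq_{\mathcal T}C_0$.*

We use induction on $l$. If $l=0$, then $t_0\not\subseteq tp(D_0)$ and any chain will do. Otherwise put $C_0=t_0\sqcap\exists s_1.D_1$. It has type $t_0$ and is not entailed by $D_0$. If $k=0$ we are done. If not, take $C_1,\dots,C_k$ from any chain along $w$, so that $t_0\not\sqsubseteq_{\mathcal T}\exists r_1.C_1$.

If $s_1=r_1$, then $v_{\ge1}$ escapes $w_{\ge1}$. In that case, conjoin $C_1,\dots,C_k$ with the chain given by the induction hypothesis, so that also $D_1\not\sqsubseteq_{\mathcal T}C_1$. Whether or not $s_1=r_1$, Lemma 1 now gives $C_0\not\sqsubseteq_{\mathcal T}\exists r_1.C_1$.

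*Claim 2. The open paths are closed under (E).*

For each $\exists r.E\in succ(t)$, Claim 1 gives a chain along $w$ whose first member is not entailed by $E$. Conjoin these chains with any chain along $w$, and let $C_0$ be the first member of the result. By Lemma 1, $t\not\sqsubseteq_{\mathcal T}\exists r.C_0$. So $t\,r\,w$ is open.

*Claim 3. Every open path is derivable.*

We use induction on the total size of all members of a chain except the first. Paths of length $0$ need no derivation. Let $C,C_0,\dots,C_k$ be a chain along $t\,r\,w$. Then $w$ is derivable by induction. Fix $\exists r.E\in succ(t)$ and put $D_0=E$, so that $D_0\not\sqsubseteq_{\mathcal T}C_0$.

Suppose $D_i\not\sqsubseteq_{\mathcal T}C_i$. If $t_i\not\subseteq tp(D_i)$, stop. Otherwise $C_i$ has a conjunct $\exists s_{i+1}.D_{i+1}$ that $D_i$ does not entail. It fits $t_i$, and hence fits $tp(D_i)$. If $i=k$ or $s_{i+1}\ne r_{i+1}$, stop with $D_{i+1}$. Otherwise $D_{i+1}\not\sqsubseteq_{\mathcal T}C_{i+1}$, because $C_i\not\sqsubseteq_{\mathcal T}\exists r_{i+1}.C_{i+1}$, and we continue.

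The result is a chain along a path that starts at $tp(E)$ and escapes $w$. Each $D_{i+1}$ is a proper subconcept of $C_i$, so this path is derivable by induction. Rule (E) now yields $t\,r\,w$.

The last statement of the lemma follows by applying the first to all suffixes. ❑

### Proof of Lemma 4.

By Theorem 1, all sets $M(t)$ are finite. Let $m$ be the least value of $|M_u(t)|$ over pairs $(u,t)\notin P$, and call the pairs outside $P$ that attain it *critical*. Suppose that every critical pair has $\ell>g(L)$. Then $m\ge1$. Fix a critical pair $(u,t)$.

*Step 1: pumping.* Call a path $w=t_0r_1\dots r_kt_k$ *safe* if, for all $i<k$ and all $\exists r_{i+1}.E\in succ(t_i)$ with $(t_{i+1},tp(E))\in P$, some open path from $tp(E)$ escapes $w_{\ge i+1}$. Open paths are safe by Lemma 3.

The escaping paths in this definition have length at most $\ell(t_{i+1},tp(E))\le L$. The condition at $i$ therefore depends only on the *window* of $w$ from position $i$ to position $\min(i+L+1,k)$.

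A path longer than $g(L)$ has equal windows of length $L+1$ at two positions $p<q$. Repeating the part between $p$ and $q$ creates no new windows and keeps the first step. Hence there is a safe path $w=t_0r_1\dots r_kt_k$ with $t_0=t$, $u\to_{r_1}t_1$ and $k\ge m+1$.

*Step 2: concepts along $w$.* For $i=k,\dots,1$ we construct downsets $B_i$ of $M(t_i)$ with $|B_i|\ge\min(k-i,m)$. Put $B_k=\emptyset$. Given $B_i$ with $i\ge2$, use Lemma 2(b) to choose $C_i$ of type $t_i$ with
$$M(C_i)\subseteq B_i,\qquad|M(C_i)|=\min(k-i,m-1),$$
and put $B_{i-1}=\{\beta\in M(t_{i-1})\mid\beta\le(r_i,C_i)\}$. To bound $|B_{i-1}|$ we need the following fact, which holds for each $i\ge1$ as soon as $B_i$ is defined.

$(*)$ *If $tp(C)=t_i$, $M(C)\subseteq B_i$ and $t_{i-1}\sqsubseteq_{\mathcal T}\exists r_i.C$, then $M_{t_i}(t')\subseteq M(C)$ for some pair $(t_i,t')\notin P$. In particular, $|M(C)|\ge m$.*

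By Lemma 1, there is $\exists r_i.E\in succ(t_{i-1})$ with $E\sqsubseteq_{\mathcal T}C$. Put $t'=tp(E)$. By Lemma 2(a), $t_i\subseteq t'$ and $M_{t_i}(t')\subseteq M(C)$. Suppose $(t_i,t')\in P$. By safety there is a chain $D_0,\dots,D_l$, with role names $s_1,\dots,s_l$, along a path from $t'$ that escapes $w_{\ge i}$.

We show by induction on $a\le l$ that $i+a\le k$ and that $D_a$ entails a concept $C'$ of type $t_{i+a}$ with $M(C')\subseteq B_{i+a}$. For $a=0$ take $C'=C$. If the claim holds for $a<l$, then Definition 4 and Lemma 2(a) give
$$(s_{a+1},D_{a+1})\in M_{t_{i+a}}(D_a)\subseteq B_{i+a}.$$
So $i+a<k$, $s_{a+1}=r_{i+a+1}$ and $D_{a+1}\sqsubseteq_{\mathcal T}C_{i+a+1}$, which completes the induction. At $a=l$, all three alternatives of Definition 4 therefore fail. This contradiction proves $(*)$.

Every $C$ of type $t_i$ that entails $C_i$ has $M(C)\subseteq B_i$ and $|M(C)|<m$. By $(*)$, it gives a member $(r_i,C)$ of $B_{i-1}$. By Lemma 2(c), $|B_{i-1}|\ge\min(k-i+1,m)$, as required. In particular, $|B_1|\ge m$.

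*Step 3: descent.* Choose downsets $\emptyset=K_0\subset\dots\subset K_m\subseteq B_1$ with $|K_a|=a$, and concepts $G_a$ of type $t_1$ with $M(G_a)=K_a$. By $(*)$, the $m$ elements
$$(r_1,G_0)<\dots<(r_1,G_{m-1})$$
lie in $M_u(t)$, so they exhaust it. Thus $M_u(t)$ is linearly ordered, with least element $(r_1,G_0)$.

It follows that $(r_1,G_m)\notin M_u(t)$, that is, $t\sqsubseteq_{\mathcal T}\exists r_1.G_m$. By $(*)$ and the minimality of $m$, some critical pair $(t_1,t')$ has $M_{t_1}(t')=K_m$. Let $K_1=\{(s,J)\}$. Then $(s,J)$ is minimal in $M(t_1)$. Since the preceding argument applies to every critical pair, $K_m$ is linearly ordered, and $(s,J)$ is its least element.

Let $G$ be any concept equivalent to $G_0$. As $M(G)=\emptyset$, $G$ entails $\exists s.J$, while $t_1$ does not. By Lemma 1, $G$ has a conjunct $\exists s.J'$ with $J'\sqsubseteq_{\mathcal T}J$. Then $(s,J')\in M(t_1)$, so $J'$ is equivalent to $J$ by minimality. Hence the least depth of a concept equivalent to $J$ is smaller than the least depth of a concept equivalent to $G_0$.

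We have passed from an arbitrary critical pair to a critical pair whose least element has smaller depth. This is impossible. ❑

### Proof of Theorem 2.

If $\mathcal T$ is teachable, then $h=\max_t\ell(t,t)\le H$ by Lemma 4. Otherwise, by Theorem 1, there are open paths of every length. The premises of rule (E) are no longer than its conclusion, so by Lemma 3 the algorithm computes exactly the open paths of length at most $H+1$. This proves correctness.

Types are computed by exponentially many entailment tests. The closure takes time polynomial in the number of paths considered and the size of $\mathcal T$. Since $H\le\mathrm{tower}(2^{O(n)})$, the time bound follows, apart from a polynomial factor for reading and reasoning with $\mathcal T$. The bound on $\mu(\mathcal T)$ follows from Theorem 1. ❑

### Proof of Theorem 3.

The only restrictions in $\Gamma$ are the signals. We call names and signals *tokens*, and identify a type with its set of tokens. Then $t\to_ru$ iff $t$ contains the signal of every marker in $u$. We omit $r$ from paths.

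A conjunction of names entails only the names derivable by the axioms of group 1. Indeed, any set of names closed under these axioms labels an individual in a model: give it one successor that carries all names and a loop. We use three facts.

- (F1) A name of level $j$ entails all tokens of higher levels, except possibly $\mathsf{Pulse}_{j+1}$. It entails $\mathsf{Pulse}_{j+1}$ iff it is a $\mathsf{Send}$ name. For signals, note that the fillers for (R1) contain all markers of level at least $j$.
- (F2) $\mathsf{Dead}$ entails every restriction, since $\bigsqcap N_C$ entails every concept. So $\mathsf{Dead}$ can occur only at the last position of an open path.
- (F3) Some open path from $tp(F_{j,Y})$ escapes $w$ iff the first type of $w$ contains a name in $Y$ or a name of level below $j$. Indeed, by (F2) such a path has length $0$, and these names are exactly the tokens missing from $tp(F_{j,Y})$.

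For a fixed level $j$, let $\sigma_q$ be the set of its counter names that are true at position $q$.

*Claim 1. Let $S_1,S_2,\dots$ be a sequence of sets that obeys (C1)–(C4) for all $i\le j$.*

*(a) If $\sigma_1\subseteq S_1$, then $\sigma_q\subseteq S_q$ throughout.*

*(b) If the sequence is infinite and each set meets $\{b_i,\bar b_i\}$ for each $i\le j$, then there is $p$ with $\sigma_q\subseteq S_{p+q}$ for all $q\ge0$.*

Part (a) follows by induction on $q$. The carries come from (C1), and $f_i$ from (C3). The bit of index $i$ comes from (C2) if $q>d_{i-1}$, and from (C4) otherwise.

For (b), use induction on the number of indices. Once the indices below $i$ run correctly, $e_{i-1}$ marks the ends of rows of length $d_{i-1}$. In a row following such an end, select one of $b_i,\bar b_i$ from each set. This defines a number. Rules (C1) and (C2) force its carries and all its successive increments. Eventually a row of ones is reached, with $e_i$ at its end. The next position serves as $p$ for the indices up to $i$, with $f_i$ supplied by (C3).

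*Claim 2. Let $t_0\dots t_k$ be open, let $X\Rightarrow_dY$ be a rule of level $j$, and suppose $X\subseteq t_p$ and $p+d\le k$. If $Y\ne\emptyset$, then $t_{p+d}$ meets $Y$. If $Y=\emptyset$, then $t_{p+d}$ contains a name of level below $j$.*

For $d=1$ this follows from Lemma 3, (F3) and (F1), since no head contains a $\mathsf{Pulse}$ name. Applying this case to (R1) and (R4) gives *persistence*: after a token of level $j'$, all later types contain $\mathsf{On}_{j'}$.

For $d>1$ we use induction on $j$. The head is a message $A$. If one of $t_{p+1},\dots,t_{p+d-1}$ contains a token of level below $j$, then $A\in t_{p+d}$ by persistence and (F1). So assume that none does. By (F2), none contains $\mathsf{Dead}$ either.

By Lemma 3, an open path $u_1\dots u_l$ with $u_1=tp(E_A)$ escapes $t_{p+1}\dots t_k$. It contains $\mathsf{On}_{j-1}$ throughout, and the claim holds on it for level $j-1$. By Claim 1(a) and (R3), $u_q$ contains $\mathsf{Send}_A$ if $q<d$, and $\mathsf{Mark}_A$ if $q=d$. By (F1), $t_{p+q}\subseteq u_q$ for $q<d$. The path can therefore escape only if $l\ge d$. Definition 4 then gives $t_{p+d-1}\to_ru_d$. So $t_{p+d-1}$ contains $\exists r.\mathsf{Mark}_A$, and (R4) gives $A\in t_{p+d}$.

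*Claim 3. If $\mathcal T_{\Theta,m}$ is not teachable, then the rectangle can be tiled.*

By Theorem 1 and König's lemma, there is an infinite path all of whose finite prefixes are open. Let $j$ be the least level of a name on it. By Claim 2, no rule of level $j$ with empty head is ever triggered. By persistence, (R1) and Claim 1(b), from some position on the path contains $\sigma_0,\sigma_1,\dots$ on level $j$. Then (R2) excludes $j\le m$, so $j=m+1$.

By (R5), each of these positions carries exactly one tile, and tiles match at distances $1$ and $d_m$. East sides are white at the end of each row of length $d_m$. North sides are white in the first row of each block of $2^{d_m}$ rows. By matching, the west and south boundaries of the second block are white too. That block is a tiling.

For the converse, we define the intended open paths. For $j\le m$ and a message $A$ of level $j+1$ with delay $d$, we define a sequence $W_A=u_1\dots u_d$ *of level $j$*. Given a tiling, we also define an infinite sequence $W=u_1u_2\dots$ *of level $j=m+1$*. For $W$, repeat the tiling vertically and number its cells row by row from $0$. A tile is true at $q$ if it occupies cell $q$, and a colour is true at $q$ if it is the north colour of that tile.

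In both cases, $u_q$ consists of:

- $\mathsf{On}_j$ and the counter, tile and colour names of level $j$ that are true at $q$;
- if $q>1$, $\mathsf{Pulse}_j$ and the signals $\exists r.\mathsf{Mark}_B$ for the messages $B$ of level $j$ that are true at $q+1$.

In $W_A$ it also contains:

- $\mathsf{Send}_A$ if $q<d$, $\mathsf{Mark}_A$ if $q=d$, and $\mathsf{Stop}_j$ if $q=d_j$;
- all tokens of levels above $j$, except that $\mathsf{Pulse}_{j+1}\notin u_d$.

*Claim 4. Each $W_A$ is an open path starting at $tp(E_A)$. All finite prefixes of $W$ are open paths.*

Each $u_q$ is closed under the axioms of group 1, and triggers only rules of level at least $j$. The fillers for these rules entail only markers of level at least $j$, whose signals are in $u_q$. The filler of a signal in $u_q$ entails only itself and such markers. Hence $u_q$ is coherent, and is a type by Lemma 1. All markers in $u_{q+1}$ have level at least $j$, so $u_q\to_ru_{q+1}$. In $W_A$, the type $u_1$ contains $E_A$ and is entailed by it by (F1), so $u_1=tp(E_A)$.

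We prove openness by induction on $j$, using Lemma 3. Let $u_1\dots u_k$ be the path in question, let $p<k$, and let $\exists r.E\in succ(u_p)$. There are three cases.

1. *The restriction is a signal, or comes from a rule of level above $j$.* Then $\mathsf{Pulse}_j\in u_{p+1}\setminus tp(E)$, so the path of length $0$ escapes.

2. *It comes from a rule $X\Rightarrow_1Y$ of level $j$.* By construction, no such rule with empty head is triggered at $p<k$, and $u_{p+1}$ meets the head of every other triggered one. So (F3) applies.

3. *It comes from a rule $X\Rightarrow_{d'}B$ of level $j$ with $d'>1$.* Then $B$ is true at $p+d'$. By induction, $W_B=v_1\dots v_{d'}$ is open and starts at $tp(E)$. Put $l=\min(d',k-p+1)$. We show that $v_1\dots v_l$ escapes $u_{p+1}\dots u_k$.

   All markers in $W_B$ have level at least $j$, except for $\mathsf{Mark}_B\in v_{d'}$. If $l=d'$, the signal of that marker is in $u_{p+d'-1}$, because $B$ is true at $p+d'$. Hence $u_{p+q-1}\to_rv_q$ for $2\le q\le l$. If $l=k-p+1$, the path escapes by being longer. Otherwise $l=d'$ and $\mathsf{Pulse}_j\in u_{p+d'}\setminus v_{d'}$.

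This proves Claim 4. A tiling thus yields open paths of every length, and then $\mathcal T_{\Theta,m}$ is not teachable. Since Tower is closed under complement, teachability is Tower-hard. Membership is Theorem 2. ❑

### Proof of Theorem 4.

There is no tiling with $\Theta=\emptyset$, so the TBox is teachable. Let $A$ be the message $b_{m+1}$ of level $m+1$, whose delay is $d=d_m$. By Claim 4 above, there is a chain $C_1,\dots,C_d$ along $W_A=u_1\dots u_d$.

Among the names $b_i,\bar b_i,c_i,\bar c_i$ of level $m$, there are $2m\ge6$ that are not in $u_d$. For each such name $B$, the set $u_d\cup\{B\}$ is coherent, by the same check as for $u_d$. By Lemma 1, it is the type of $C_d\sqcap B$. These concepts are therefore pairwise incomparable. Their types contain no new markers, so each gives a member $(r,C_d\sqcap B)$ of $M(C_{d-1})$. Hence $M(C_{d-1})$ contains an antichain of size $6$.

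Suppose $q\ge2$ and $M(C_q)$ contains an antichain of size $2x$, with $x\ge3$. Its $x$-element subsets generate pairwise incomparable downsets of $M(u_q)$, all contained in $M(C_q)$. By Lemma 2, these give pairwise incomparable concepts of type $u_q$ that entail $C_q$. So $M(C_{q-1})$ contains an antichain of size $\binom{2x}{x}\ge2\cdot2^x$.

After $d-2$ such steps, we obtain at least $\mathrm{tower}(d-1)$ inequivalent concepts. By Theorem 1,
$$\mu(\mathcal T_{\emptyset,m})\ge\mathrm{tower}(d_m-2)\ge\mathrm{tower}(\mathrm{tower}(m)).$$
❑
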